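# Scenario complexity of minimizing an average of maxima of smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic smoothing accelerated gradient method of Wang and Zhang minimizes an expected maximum of $q$ convex functions by sampling scenarios. We ask how much sampling can save when there are only $n$ scenarios and the functions are smooth. Let $\chi=LD^2/\epsilon$, where $L$ is the smoothness constant, $D$ the diameter of the feasible set and $\epsilon$ the accuracy. When $q$ exceeds a fixed polynomial in $n\chi$, we prove that the optimal number of scenario evaluations for randomized methods is, up to logarithmic factors,
$$\sqrt{n\chi}+n\min\{(\chi\ln q)^{1/3},\sqrt\chi\}.$$
Thus the variance-reduced rate $n+\sqrt{n\chi}$ of smooth finite sums does not survive an inner maximum. Once $\ln q\ge\sqrt\chi$, randomization saves at most logarithmic factors. The upper bound comes from an incremental method that linearizes inside a log-sum-exp smoothing. The lower bound distributes each step of a hidden path among the scenarios by secret sharing.

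**Keywords:** Smoothing method, Finite-sum optimization, Expected maximum, Variance reduction, Lower complexity bound, Secret sharing

## 1 Introduction

In this paper, we determine the oracle complexity of the nonsmooth convex problem
$$\psi^{\rm opt}:=\min_{x\in X}\Big\{\psi(x):=\frac1n\sum_{j=1}^nH_j(x)\Big\},\qquad H_j(x):=\max_{i\in\mathbb I_q}h_{ij}(x),\tag{1}$$
where $\mathbb I_q=\{1,\dots,q\}$, under the following assumptions.

- $X\subset\mathbb R^d$ is a known compact convex set of diameter at most $D$.
- Each *piece* $h_{ij}:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth.
- A call to the *scenario oracle* at $(j,x)\in\mathbb I_n\times X$ returns $h_{ij}(x)$ and $\nabla h_{ij}(x)$ for all $i\in\mathbb I_q$.

A random point $\hat x\in X$ is an $\epsilon$-approximate solution if $\mathbb E[\psi(\hat x)]-\psi^{\rm opt}\le\epsilon$. We put $\chi:=LD^2/\epsilon$. When the pieces are also $G$-Lipschitz, we put $\gamma:=GD/\epsilon$.

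Problem (1) is the expected maximum studied by Wang and Zhang [1], with smooth pieces and an empirical distribution. Their additional smooth term can be added to every piece. Examples include multiclass and structured support vector machines, and training against the worst of $q$ perturbations of each data point.

The stochastic smoothing accelerated gradient (SSAG) method of [1] is designed for very large $q$. It draws a scenario $j$, forms the softmax distribution of the $q$ values $h_{ij}(x)$, and samples one gradient from it. Each such sample costs one scenario call. The $\mathcal O(\epsilon^{-2})$ bound of [1], like that of classical stochastic approximation [2], does not use the finiteness of the set of scenarios.

Two known facts suggest that much more is possible. For deterministic methods the maximum is free: linearizing all the pieces solves (1) with $\mathcal O(n\sqrt\chi)$ calls for every $q$ [3, Sect. 2.3]. For $q=1$, sampling with variance reduction lowers this to $\widetilde{\mathcal O}(n+\sqrt{n\chi})$ [4], which is optimal [5]. We therefore ask:

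> Is the maximum also free for methods that sample scenarios? If not, what does it cost?

There is an obstacle on each side. On the algorithmic side, smoothing the maximum [6] creates curvature of order $G^2\ln q/\epsilon$. Variance reduction on the smoothed problem, as in Pillutla et al. [7], then pays a term $\sqrt n\,\gamma$, however smooth the pieces are. Incremental prox-linear methods have been analyzed for nonconvex problems [8, 9], where the goal is a stationary point.

The closest algorithmic work is that of Carmon, Jambulapati, Jin and Sidford on a single maximum [11, 12], which builds on ball acceleration [10]. In [12] they observe that linearized pieces predict the softmax weights on a ball of radius about $\sqrt{\epsilon/L}$. This leads to $\widetilde{\mathcal O}(\chi^{1/3})$ passes over the pieces and $\widetilde{\mathcal O}(\gamma^2)$ further evaluations. We use their observation.

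On the side of lower bounds, a single maximum can be dominated by one hidden piece, and [11] exploits this. An average behaves differently. Woodworth and Srebro [5, Sect. 5] explain the difficulty: a term placed in many summands is found quickly, while a term placed in few has little weight. Their bound $\Omega(n+\sqrt{n\chi})$ is the best that we know for (1). Their stronger bound for Lipschitz summands does not carry over directly, because the scenario oracle also reveals the inactive pieces.

We obtain the following results.

- We give an incremental smoothing accelerated linearization (ISAL) method. For every $q\ge2$, and with no bound on the gradients, it solves (1) with $\widetilde{\mathcal O}(\mathcal R)$ calls, where
$$\mathcal R:=\sqrt{n\chi}+n\min\{(\chi\ln q)^{1/3},\sqrt\chi\}.\tag{2}$$
- We prove that every randomized method needs $\widetilde\Omega(\mathcal R)$ calls when $q\ge(n\chi)^C$, for an absolute constant $C$. In our hard instances, many scenarios enforce each step of a hidden path, yet a small fraction of the scenarios reveals nothing about that step.
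- The lower bound tracks the Lipschitz constant. For $L=G=D=1$ and a wide range of $n$, the optimal complexity is $\widetilde\Theta(\min\{n\epsilon^{-1/3},\sqrt n\,\epsilon^{-1}\})$.

**Table 1.** Scenario calls for polynomially large $q$, without logarithmic factors.

| Result | Calls | $L=G=D=1$, $n=1/\epsilon$ |
|---|---|---|
| Stochastic approximation [2] | $\gamma^2$ | $\epsilon^{-2}$ |
| Full linearization [3] | $n\sqrt\chi$ | $\epsilon^{-3/2}$ |
| Smoothing and variance reduction [4, 7] | $n+\sqrt{n\chi}+\sqrt n\,\gamma$ | $\epsilon^{-3/2}$ |
| **Upper bound, Theorem 1** | $\sqrt{n\chi}+n\chi^{1/3}$ | $\epsilon^{-4/3}$ |
| Lower bound [5] | $n+\sqrt{n\chi}$ | $\epsilon^{-1}$ |
| **Lower bound, Theorem 2** ($\chi^{1/3}\le n\ll\gamma^2$) | $\min\{n\chi^{1/3},\sqrt n\,\gamma\}$ | $\epsilon^{-4/3}$ |

Sect. 2 introduces two smoothing constructions. Sect. 3 uses the first to develop the ISAL method, and Sect. 4 uses the second to prove the lower bounds. Sect. 5 states what remains open.

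**Notation and terminology.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $[s]_+=\max\{s,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We assume $n,q,\chi\ge2$ and put $\ell:=\ln(n\chi)$. A tilde over $\mathcal O$, $\Omega$ or $\Theta$ hides logarithmic factors. In our own bounds these are powers of $\ell$.

Let $\mathcal C(n,q,\chi)$ be the least $Q$ such that, for every $d$ and $X$, some randomized method finds an $\epsilon$-approximate solution of every instance with at most $Q$ calls. We define $\mathcal C(n,q,\chi,\gamma)$ in the same way for $G$-Lipschitz pieces, with $\gamma=\infty$ meaning no restriction. By rescaling, these numbers depend only on the listed arguments. Computation between calls is not counted.

## 2 Smoothing functions

Both lemmas of this section are proved in Appendix A.

### 2.1 Linearized log-sum-exp smoothing

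For $\mu>0$, let $\phi(u):=\mu\ln\sum_{i=1}^qe^{u_i/\mu}$ and
$$\tilde H_j(x):=\phi\big((h_{ij}(x))_{i}\big),\qquad\tilde\psi:=\frac1n\sum_{j=1}^n\tilde H_j.$$
This is the smoothing used in [1], and it satisfies
$$\psi\le\tilde\psi\le\psi+\mu\ln q.\tag{3}$$
One call at $(j,v)$ determines the convex model
$$M_j(x;v):=\phi\big((h_{ij}(v)+\langle\nabla h_{ij}(v),x-v\rangle)_{i}\big).$$
Gradients of $M_j$ are taken in the first argument. Part (ii) below says that refreshing a model at a nearby point recovers a fixed fraction of its error. The quadratic penalty involves only $L$, and not the curvature of $\phi$.

**Lemma 1.** *For all $x,v,w\in\mathbb R^d$, the following statements hold.*

(i) $M_j(x;v)\le\tilde H_j(x)\le M_j(x;v)+\frac L2\|x-v\|^2$.

(ii) *If $L\|x-v\|^2\le2\mu$, then*
$$M_j(w;x)\ge M_j(x;v)+\langle\nabla M_j(x;v),w-x\rangle+\tfrac14\big(\tilde H_j(x)-M_j(x;v)\big)-L\|w-x\|^2.$$

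### 2.2 Moreau smoothing of a gate

Let $0<\eta\le1$. For $z\in\mathbb R^W$ and a coordinate $w$, define
$$\Gamma(z):=\min_{v}\Big\{\eta\|v\|+\frac{\|v-z\|^2}{2\eta}\Big\}-2\eta,$$
$$\Gamma_w(z):=\min_{v}\Big\{\max\{\eta\|v\|,v_w\}+\frac{\|v-z\|^2}{2\eta}\Big\}-2\eta.$$
The norm term conceals all but a few coordinates. Its role is similar to that of the wall function of Bubeck et al. [13].

**Lemma 2.** *The functions $\Gamma$ and $\Gamma_w$ are convex, $1$-Lipschitz and $\eta^{-1}$-smooth. Moreover:*

(i) $\Gamma_w(z)\ge z_w-3\eta$.

(ii) *If $\|z\|\le2$, then $\Gamma(z)\le0$ and $\Gamma_w(z)\le[z_w]_+$.*

(iii) *If $z_w\le\eta\|z\|$, then $\Gamma_w$ and $\Gamma$ have the same value and gradient at $z$. For each $z$, at most $\eta^{-2}$ coordinates violate this condition.*

## 3 ISAL method

The method solves proximal subproblems on small balls. The local solver keeps one lower model per scenario, in the manner of MISO [14, 15], but it retains the whole linearized log-sum-exp.

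**Algorithm 1** (local solver)

> Given a compact convex set $Y\subseteq X$, a point $y$, a number $\lambda>0$ and an integer $I$. Choose $v\in Y$, call every scenario at $v$, and set $v_1=\dots=v_n=v$. Write
> $$M(x):=\frac1n\sum_{j=1}^nM_j(x;v_j)+\frac\lambda2\|x-y\|^2.$$
> Repeat the following steps $I$ times.
>
> Step 1. Find $x=\operatorname{argmin}_YM$.
>
> Step 2. Draw $j\in\mathbb I_n$ uniformly, call the oracle at $(j,x)$, and set $v_j=x$.
>
> Return the minimizer over $Y$ of the final $M$.

**Lemma 3.** *Let $P:=\tilde\psi+\frac\lambda2\|\cdot-y\|^2$. If $\lambda\ge2L/n$ and $L\operatorname{diam}(Y)^2\le2\mu$, then the output $x$ of Algorithm 1 satisfies*
$$\mathbb E[P(x)]-\min_YP\le4n\mu\,e^{-I/(4n)}.$$

*Proof.* Let $x$ minimize the current $M$, and let $M^+$ be the model after scenario $j$ is refreshed. Apply Lemma 1(ii) to that scenario and convexity to the others. For $w\in Y$, this gives
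$$M^+(w)\ge M(x)+\langle\nabla M(x),w-x\rangle+\Big(\frac\lambda2-\frac Ln\Big)\|w-x\|^2+\frac{\tilde H_j(x)-M_j(x;v_j)}{4n}.$$
The second and third terms on the right are nonnegative. Averaging over $j$, we get
$$\mathbb E_j\big[\min_YM^+\big]\ge M(x)+\frac{P(x)-M(x)}{4n}.$$

After $s$ steps, put $\Delta_s:=\min_YP-\min_YM$ and $e_s:=P(x)-M(x)$. Lemma 1(i) gives $0\le\Delta_s\le e_s$ and $\Delta_0\le\mu$. We have shown that
$$\mathbb E[\Delta_{s+1}]\le\mathbb E[\Delta_s]-\frac{\mathbb E[e_s]}{4n}.$$
Hence $\mathbb E[\Delta_s]\le\mu e^{-s/(4n)}$ and $\mathbb E[e_s]\le4n\,\mathbb E[\Delta_s]$ for every $s$. The output satisfies $P(x)-\min_YP\le e_I$. ∎

The outer loop is an accelerated proximal point scheme in contracted form [12, 16]. Its parameters are
$$\mu=\frac{\epsilon}{2\ln q},\qquad r=\sqrt{\frac{\mu}{2L}},\qquad\frac1\alpha=\max\Big\{2,\ (\chi\ln q)^{1/3},\ \sqrt{\frac{32\chi}n}\Big\},$$
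$$A_t=\frac1{L(1-\alpha)^t},\qquad\lambda_t=\frac1{\alpha^2A_t}.$$
Let $N$ be the first index with $A_N\ge8D^2/\epsilon$, and set
$$\delta=\min\Big\{\frac{r^2}{4D},\frac{\alpha D}{3N}\Big\},\qquad J=\Big\lceil2N+\frac{32}\alpha\Big\rceil,\qquad I=\Big\lceil4n\ln\frac{16\chi Jn^2r^2}{\delta^2}\Big\rceil.$$
Since $\alpha\le\frac12$, we have $A_N\le16D^2/\epsilon$. For $t\le N$, the definitions then give
$$\lambda_t\ge\frac{2L}n,\qquad N\le1+\frac{\ln(8\chi)}\alpha,\qquad\frac{D^2}{r^2}=4\chi\ln q,\qquad\delta\le\frac r4.\tag{4}$$

**Algorithm 2** (ISAL method)

> Choose $v\in X$, call every scenario at $v$, and let $x_0=z_0$ minimize $\sum_jM_j(\cdot;v)$ over $X$. For $t=1,\dots,N$, do the following.
>
> Step 1. Set $y_t=(1-\alpha)x_{t-1}+\alpha z_{t-1}$, $X_t=(1-\alpha)x_{t-1}+\alpha X$ and $c=y_t$.
>
> Step 2. Run Algorithm 1 on $(X_t\cap\mathbb B(c,r),y_t,\lambda_t,I)$ to obtain $c^+$. If $\|c^+-c\|>r/2$, replace $c$ by $c^+$ and repeat this step.
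>
> Step 3. Set $x_t=c^+$ and $z_t=z_{t-1}+(x_t-y_t)/\alpha$.
>
> Return whichever of $x_0$ and $x_N$ has the smaller value of $\tilde\psi$. If more than $J$ runs of Algorithm 1 are requested in total, stop and return $x_0$.

All iterates lie in $X$. Let $P_t:=\tilde\psi+\frac{\lambda_t}2\|\cdot-y_t\|^2$, and let $\hat x_t$ minimize $P_t$ over $X_t$. We call a run of Algorithm 1 *accurate* if its objective error is at most $\lambda_t\delta^2/2$. By strong convexity, its output is then within $\delta$ of the exact solution of its subproblem.

The next lemma uses a distance inequality for minimization over balls, which also appears in [17].

**Lemma 4.** *If all runs are accurate, iteration $t$ needs at most $2+2\|\hat x_t-y_t\|^2/r^2$ runs. On completion,*
$$P_t(x_t)\le P_t(\hat x_t)+\lambda_t\delta^2/2,\qquad\|x_t-\hat x_t\|\le\delta.\tag{5}$$

*Proof.* Let $u$ minimize $P_t$ over $X_t\cap\mathbb B(c,r)$, and suppose that $u\ne\hat x_t$. Every point of the segment $(u,\hat x_t]$ lies in $X_t$ and has a smaller value than $u$, so it lies outside the ball. Thus $\|u-c\|=r$ and $\langle u-c,\hat x_t-u\rangle\ge0$. Consequently,
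$$\|c^+-\hat x_t\|^2\le\|u-\hat x_t\|^2+2D\delta\le\|c-\hat x_t\|^2-r^2/2.$$
Also $\|c^+-c\|\ge r-\delta>r/2$. So Step 2 can end only when $u=\hat x_t$, which proves (5).

At most $2\|\hat x_t-y_t\|^2/r^2$ runs precede the first run with $u=\hat x_t$. If another run follows that one, its center and its output are both within $\delta\le r/4$ of $\hat x_t$, and Step 2 ends. ∎

**Lemma 5.** *Consider Algorithm 2 without the limit on the number of runs. If all runs are accurate, there are at most $J$ of them, and $\tilde\psi(x_N)-\min_X\tilde\psi\le\epsilon/4$.*

*Proof.* Let $x^*$ minimize $\tilde\psi$ over $X$, and put
$$V_t:=A_t\big(\tilde\psi(x_t)-\tilde\psi(x^*)\big)+\tfrac12\|z_t-x^*\|^2,\qquad\hat z_t:=z_{t-1}+(\hat x_t-y_t)/\alpha\in X.$$
Lemma 1(i) gives $\tilde\psi(x_0)-\tilde\psi(x^*)\le LD^2/2$, so $V_0\le D^2$.

Let $w=(1-\alpha)x_{t-1}+\alpha x^*\in X_t$. Strong convexity of $P_t$ and convexity of $\tilde\psi$ yield
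$$A_tP_t(\hat x_t)+\tfrac12\|\hat z_t-x^*\|^2\le A_tP_t(w)\le A_t\tilde\psi(x^*)+V_{t-1}.\tag{6}$$
By (5),
$$A_t\tilde\psi(x_t)+\tfrac12\|z_t-z_{t-1}\|^2\le A_tP_t(\hat x_t)+\frac{\delta^2}{2\alpha^2},\qquad\|z_t-\hat z_t\|\le\frac\delta\alpha\le D.$$
For any $a\in X$, the numbers $\frac12\|z_t-a\|^2$ and $\frac12\|\hat z_t-a\|^2$ differ by at most $D\delta/\alpha$. Therefore
$$V_t+\tfrac12\|\hat z_t-z_{t-1}\|^2\le V_{t-1}+3D\delta/\alpha\le V_{t-1}+D^2/N.$$
Summing over $t$ gives $V_N\le2D^2$ and $\sum_t\|\hat x_t-y_t\|^2\le4\alpha^2D^2$. The first inequality proves the error bound. By the second, Lemma 4 and (4), the number of runs is at most $2N+32\alpha^2\chi\ln q\le J$. ∎

If $\ln q>\sqrt\chi$, we use a full-linearization variant, in the spirit of [3, Sect. 2.3]. We take $\alpha=(16\chi)^{-1/2}$, and in place of Step 2 we let $c^+$ minimize
$$U_t(x):=\frac1n\sum_{j=1}^nM_j(x;y_t)+\frac{\lambda_t}2\|x-y_t\|^2$$
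over $X_t$.

**Theorem 1.** *For all $n,q,\chi\ge2$, the ISAL method finds an $\epsilon$-approximate solution of (1) with $\mathcal O(\mathcal R\,\ell^2)$ calls, where $\mathcal R$ is defined in (2).*

*Proof.* Suppose first that $\ln q\le\sqrt\chi$. Each run satisfies the hypotheses of Lemma 3. By Markov's inequality and (4), its conditional probability of being inaccurate is at most
$$\frac{4n\mu\,e^{-I/(4n)}}{L\delta^2/n}=\frac{8n^2r^2}{\delta^2}e^{-I/(4n)}\le\frac1{2\chi J}.$$
So all runs performed are accurate with probability at least $1-1/(2\chi)$. Such an execution never requests more than $J$ runs, since continuing it with exact solutions would contradict Lemma 5. Its error in $\tilde\psi$ is therefore at most $\epsilon/4$.

In every execution, the error in $\tilde\psi$ is at most that of $x_0$, which is at most $\chi\epsilon/2$. The expected error in $\tilde\psi$ is thus at most $\epsilon/2$, and (3) gives the required accuracy.

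The method makes at most $3n+J(n+I)$ calls. Here $J=\mathcal O(\ell/\alpha)$. Both $J$ and $r/\delta$ are bounded by polynomials in $\chi$, so $I=\mathcal O(n\ell)$. Finally, $n/\alpha=\mathcal O(\mathcal R)$.

Now suppose that $\ln q>\sqrt\chi$. Then $\lambda_t\ge L$, so $\tilde\psi\le U_t\le P_t$ by Lemma 1(i). Applying the argument for (6) to $U_t$ gives $V_t\le V_{t-1}$. Hence the error in $\tilde\psi$ is at most $D^2/A_N\le\epsilon/8$, and the number of calls is $\mathcal O(nN)=\mathcal O(n\sqrt\chi\,\ell)$. ∎

**Remark 1.** The bound does not depend on the sizes of the gradients, unlike those of [1, 7, 12]. It concerns oracle calls only. A step of Algorithm 1 solves an explicit convex program with $nq$ affine terms, and is much more expensive than an SSAG step.

## 4 Lower complexity bounds

We hide a path in a layered graph, so that every good solution must identify the end of the path. The turn taken at each node is distributed among the scenarios by Shamir's secret sharing scheme [18]. Convex constraints reconstruct the secret and pass a unit signal along the path. A method, however, must read a sizeable fraction of the scenarios to learn one turn. The gates of Sect. 2.2 prevent it from reading too many nodes at once.

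### 4.1 Construction of the hard instances

Notation in this section is independent of Sect. 3. Fix positive integers $k$ and $B$, and put
$$T=kB,\qquad\eta=\frac1{12T},\qquad b=\lceil\log_2(1600T^5)\rceil,\qquad W=2^b.$$
Let $p$ be the least power of two with
$$p^{p/2}\ge10nTW,\tag{7}$$
and let $\mathbb F$ be the field with $p$ elements. Note that $p\ge16$. We assume that
$$n\ge8pB,\qquad T\ge2b,\tag{8}$$
and set $m=p\lfloor n/(pB)\rfloor$. Then $n/(2B)\le m\le n/B$.

**The path.** The nodes are the pairs $\nu=(t,w)$, with layer $t\in\{0,\dots,T\}$ and word $w\in\{0,1\}^b$. For $t<T$ and $\beta\in\{0,1\}$, the child $\nu\beta$ is $(t+1,w_2\cdots w_b\beta)$. Draw independent uniform bits $\beta_0,\dots,\beta_{T-1}$, and set
$$\nu_0=(0,0^b),\qquad\nu_{t+1}=\nu_t\beta_t.$$
The *secret* of $\nu_t$ is $\beta_t\in\mathbb F$. The secret of a node off the path is a fixed element $\star\in\mathbb F\setminus\{0,1\}$.

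**The shares.** For $\sigma\in\mathbb F$, let $\mathcal P_\sigma$ be the set of polynomials over $\mathbb F$ of degree at most $p/2$ whose coefficient of degree $p/2$ equals $\sigma$. We use two standard facts.

- (P1) Two distinct polynomials of degree at most $p/2$ agree on at most half of $\mathbb F$.
- (P2) For every $\sigma$, the values of a uniform member of $\mathcal P_\sigma$ at up to $p/2$ distinct points are independent and uniform.

For each node $\nu$ in a layer $t<T$ and each *block* $a\in\mathbb I_{m/p}$, draw $c_{\nu a}$ uniformly from $\mathcal P_\sigma$, where $\sigma$ is the secret of $\nu$. The *deck* of $\nu$ consists of $n-m$ blank cards and the $m$ cards
$$(a,\theta,c_{\nu a}(\theta)),\qquad a\in\mathbb I_{m/p},\quad\theta\in\mathbb F.$$
Deal each deck uniformly at random, one card to each scenario. Given the path, all these choices are independent.

**The variables.** The vector $x=(u,y)$ has the following coordinates.

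- $u_{\nu,\omega}$, for nodes $\nu$ in layers $0,\dots,T-1$ and labels $\omega\in\mathbb I_{m/p}\times\mathbb F\times\mathbb F$.
- $y_{\nu,a,\theta}$, for nodes $\nu$ in layers $1,\dots,T$ and $(a,\theta)\in\mathbb I_{m/p}\times\mathbb F$.

For a node in a layer $t\ge1$, define its *signal*
$$z_\nu:=\frac1m\sum_{a,\theta}y_{\nu,a,\theta}.$$
In layer $0$, put $z_{\nu_0}=1$ and let the other signals be zero. Let $z^t\in\mathbb R^W$ collect the signals of layer $t$. For $t\ge1$, the map $x\mapsto z^t$ is linear with norm $m^{-1/2}$. The feasible set is
$$X=\mathbb B(0,2\sqrt{mT}).$$

**The functions.** Divide the layers $0,\dots,T-1$ into $k$ *groups* of $B$ consecutive layers. Within each group, assign the $Bm\le n$ triples $(t,a,\theta)$ to distinct scenarios in a fixed way. For a scenario $j$ and a group $g$, let $H_{jg}$ be the maximum of the following *elementary functions*.

1. The zero function.

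2. For every node $\nu=(t,w)$ of the group and every label $\omega$, the *share function*
$$\begin{cases}\Gamma_w(z^t)-u_{\nu,\omega}&\text{if scenario }j\text{ holds the card }\omega\text{ of }\nu,\\ \Gamma(z^t)-u_{\nu,\omega}&\text{otherwise.}\end{cases}\tag{9}$$

3. If a triple $(t,a,\theta)$ of the group is assigned to $j$, the *decoding functions*
$$\frac1p\sum_{\theta'\in\mathbb F}\big(u_{\nu,(a,\theta',c(\theta'))}-y_{\nu\beta,a,\theta'}\big),\tag{10}$$
one for each node $\nu$ of layer $t$, each $\beta\in\{0,1\}$ and each $c\in\mathcal P_\beta$.

Set $H_j:=\sum_{g=1}^kH_{jg}$. Its pieces are the sums of one elementary function from each group. Their indexing is deterministic, and the random data enter only through the choice in (9).

### 4.2 Properties of the hard instances

**Lemma 6.** *Each $H_j$ has at most $q_0^k$ pieces, where $q_0:=1+Wnp+2Wp^{p/2}$. The pieces are convex, $(12T/m)$-smooth and $2\sqrt k$-Lipschitz. Moreover, $\psi^{\rm opt}=0$.*

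*Proof.* Each $H_{jg}$ has $BWmp\le Wnp$ share functions and at most $2Wp^{p/2}$ decoding functions. This gives the count.

The nonlinear terms of a piece belong to different layers, so they use disjoint coordinates. Each is convex and $(\eta m)^{-1}$-smooth by Lemma 2, and hence so is the piece. Every elementary function has gradient norm at most $\sqrt2$, and every coordinate occurs in at most two groups. The squared gradient norm of a piece is therefore at most $4k$.

Clearly $\psi\ge0$. To find a zero, define numbers $\rho_\nu\in[0,1]$ as follows. Put $\rho_\nu=1$ on the path and $\rho_\nu=0$ at the other nodes of layer $0$. At every remaining node, let $\rho_\nu$ be half the largest value at its parents. Each node has two children, so the sum $\Sigma_t$ of $\rho_\nu^2$ over layer $t$ satisfies $\Sigma_0=1$ and $\Sigma_{t+1}\le1+\Sigma_t/2$. Thus $\Sigma_t\le2$.

Set $y_{\nu,a,\theta}=\rho_\nu$. Set $u_{\nu,\omega}=\rho_\nu$ if $\omega$ is in the deck of $\nu$, and $u_{\nu,\omega}=0$ otherwise. Then $\|x\|^2\le4mT$ and $z_\nu=\rho_\nu$. By Lemma 2(ii), all share functions are nonpositive.

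The function (10) equals $\vartheta\rho_\nu-\rho_{\nu\beta}$, where $\vartheta$ is the fraction of $\mathbb F$ on which $c$ and $c_{\nu a}$ agree. This is nonpositive if $\nu\beta$ is on the path. Otherwise $\beta$ is not the secret of $\nu$, so $c\ne c_{\nu a}$. Then $\vartheta\le\frac12$ by (P1), while $\rho_{\nu\beta}\ge\rho_\nu/2$. Hence $\psi(x)=0$. ∎

The next lemma is a telescoping argument along a chain, as in [5, 11].

**Lemma 7.** *With probability at least $9/10$, every $x$ with $z_{\nu_T}\le\frac12$ satisfies $\psi(x)\ge1/(8pB)$.*

*Proof.* Fix $j$ and $g$. The number of nonblank cards that $j$ receives from path nodes of group $g$ is binomial, with mean $Bm/n\le1$. It is at least $p$ with probability at most $1/p!\le p^{-p/2}$. By (7), with probability at least $9/10$ it is at most $p-1$ for all $nk$ pairs $(j,g)$. Assume this event.

Let $t$ be a layer of group $g$, and fix $(a,\theta)$. Write $\omega_\theta=(a,\theta,c_{\nu_ta}(\theta))$. Let $j$ hold this card of $\nu_t$, and let $j'$ be the scenario assigned to $(t,a,\theta)$. Lemma 2(i), and (10) with $c=c_{\nu_ta}$, give
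$$H_{jg}(x)\ge z_{\nu_t}-3\eta-u_{\nu_t,\omega_\theta},\qquad H_{j'g}(x)\ge\frac1p\sum_{\theta'}\big(u_{\nu_t,\omega_{\theta'}}-y_{\nu_{t+1},a,\theta'}\big).$$
Add these inequalities over all $(a,\theta)$. The $u$-terms cancel, and the right-hand sides sum to $m(z_{\nu_t}-z_{\nu_{t+1}}-3\eta)$.

Now sum over $t$. Each nonnegative term $H_{jg}(x)$ occurs at most $p$ times on the left, so
$$pn\,\psi(x)\ge m(1-z_{\nu_T}-3T\eta)\ge m/4.$$
Since $m\ge n/(2B)$, the claim follows. ∎

Put
$$\tau:=\Big\lfloor\frac n{8p}\Big\rfloor,\qquad S:=\Big\lfloor\frac Tb\Big\rfloor-1,\qquad Q:=S\tau.$$
By (8), $\tau\ge n/(16p)$ and $S\ge T/(3b)$. Hence
$$Q\ge\frac{nT}{48bp}.\tag{11}$$

**Lemma 8.** *Suppose that a randomized method makes at most $Q$ calls, at arbitrary points of $\mathbb R^d$, and returns $\hat x\in X$. Then $z_{\nu_T}(\hat x)\le\frac12$ with probability at least $4/5$.*

*Proof.* **Step 1: what a call reveals.** A call $(j,x)$ *touches* the node $\nu=(t,w)$, where $t<T$, if $z_\nu>\eta\|z^t\|$. By Lemma 2(iii), a call touches at most $144T^2$ nodes in each layer. Its answer is determined by $(j,x)$ and the cards that $j$ holds from the touched nodes.

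We may therefore deal on demand. Shuffle every deck in advance. When a call touches $\nu$ and its scenario has no card of $\nu$ yet, give it the top remaining card. This preserves the joint law of the path and the output. As long as a node has been touched at most $2\tau$ times, only its top $2\tau$ cards have been used.

**Step 2: the top cards carry no information.** The *pattern* of a shuffled deck records the positions of the blanks and of the pairs $(a,\theta)$, but not the values $c_{\nu a}(\theta)$. The patterns are independent of the path and the polynomials. A given block has more than $p/2$ cards among the top $2\tau$ with probability at most
$$\binom p{p/2}\Big(\frac{2\tau}n\Big)^{p/2}\le2^p(4p)^{-p/2}=p^{-p/2}.$$
There are at most $nTW$ blocks in all. By (7), with probability at least $9/10$ this happens to none of them. Fix such patterns.

By (P2), the values on the top $2\tau$ cards of all decks are independent of the path. Fix these values too. Given the path, the polynomials remain independent. The conditional law of each depends on the path only through the secret of its own node.

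We can thus draw three versions of each shuffled deck, one for each secret $0,1,\star$, independently of the path, and let the secret select the version used. The three versions have the same top $2\tau$ cards. Fix all versions and the random seed of the method. Only the independent uniform bits $\beta_t$ remain random.

**Step 3: auxiliary executions.** For $0\le s\le S$, let $\mathsf E_s$ be the execution in which nodes in layers below $sb$ use their true versions and all other nodes use version $\star$. The resulting pieces have the same smoothness and Lipschitz bounds, so the execution is well defined. It depends only on $\beta_0,\dots,\beta_{sb-1}$. For $t\ge(s+1)b$, the word of $\nu_t$ is $\beta_{t-b}\cdots\beta_{t-1}$, which is uniform and independent of $\mathsf E_s$.

Call a node *heavy* in $\mathsf E_s$ if that execution touches it more than $\tau$ times. Each layer has at most $144T^2Q/\tau\le144T^3$ heavy nodes. Also, $\|z^T\|^2\le4T$ on $X$. Hence at most $16T$ nodes of layer $T$ have signal above $\frac12$ at the output of $\mathsf E_S$.

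Since $(S+1)b\le T$, a union bound shows that the following statements both hold, except with probability at most $(144T^5+16T)/W\le1/10$.

- (a) For all $s<S$ and $(s+1)b\le t<T$, the node $\nu_t$ is not heavy in $\mathsf E_s$.
- (b) The output of $\mathsf E_S$ has $z_{\nu_T}\le\frac12$.

**Step 4: comparison with the true execution.** Assume (a). We prove the following claim by induction on $s\le S$: in the first $s\tau$ calls of the true execution, each $\nu_t$ with $sb\le t<T$ is touched at most $2\tau$ times.

The claim for $s$ implies that the true execution agrees with $\mathsf E_s$ in its first $s\tau$ calls and answers. Indeed, their decks differ only at these nodes, and only below the top $2\tau$ cards.

The claim is trivial for $s=0$. Suppose that it holds for some $s<S$, and let $(s+1)b\le t<T$. By (a), the first $s\tau$ calls touch $\nu_t$ at most $\tau$ times. The next $\tau$ calls add at most $\tau$ touches. This proves the claim for $s+1$.

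Taking $s=S$, the true execution has the same output as $\mathsf E_S$, so (b) applies. The total probability of failure is at most $1/5$. ∎

### 4.3 Complexity results

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,\infty]$ and*
$$\Pi:=\min\Big\{(\chi\ln q)^{1/3},\ \sqrt\chi,\ n\ln q,\ \frac\gamma{\sqrt n}\Big\}.$$
*If $q\ge(n\chi)^C$, $n\ge C\ell$ and $\Pi\ge C\ell^3$, then*
$$\mathcal C(n,q,\chi,\gamma)\ge\frac{n\Pi}{C\ell^4}.$$
*The bound holds with $X$ a Euclidean ball of dimension polynomial in $n\chi$, even if calls outside $X$ are allowed.*

*Proof.* Suppose that (8) holds. By Lemmas 6–8, every method with at most $Q$ calls has expected error at least $\frac7{10}\cdot\frac1{8pB}$ on the random instance. On some fixed instance, its expected error therefore exceeds $\epsilon_0:=1/(16pB)$.

The instances have $L_0=12T/m$, $G_0=2\sqrt k$ and $D_0=4\sqrt{mT}$. Thus
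$$\frac{L_0D_0^2}{\epsilon_0}=3072\,pBT^2,\qquad\frac{G_0D_0}{\epsilon_0}=128\,pT\sqrt{mB}\le128\,pT\sqrt n.$$
After rescaling, and repeating the zero piece if necessary, we obtain $\mathcal C(n,q,\chi,\gamma)>Q$ provided that
$$q_0^k\le q,\qquad3072\,pBT^2\le\chi,\qquad128\,pT\sqrt n\le\gamma.\tag{12}$$

It remains to choose $k$ and $B$. Minimality in (7) gives $(p/2)^{p/4}<10nTW$, and hence $p^{p/2}\le(p/2)^p<(10nTW)^4$. So whenever $T\le\sqrt\chi$, each of $b$, $p$ and $\ln q_0$ is at most $\bar\ell:=C_1\ell$, for an absolute constant $C_1\ge1$. Put
$$T_*:=\frac{\Pi}{128\bar\ell^2},\qquad k:=\Big\lfloor\min\Big\{\frac{\ln q}{\bar\ell},T_*\Big\}\Big\rfloor,\qquad B:=\Big\lfloor\frac{T_*}k\Big\rfloor.$$
For large $C$, the hypotheses give $\ln q\ge\bar\ell$, $n\ge16\bar\ell$ and $T_*\ge4\bar\ell$. Therefore $k,B\ge1$, and
$$\frac{T_*}2\le T\le T_*\le\sqrt\chi,\qquad B\le2\max\Big\{\frac{T_*\bar\ell}{\ln q},1\Big\}.$$
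The conditions $T\ge2b$ and $q_0^k\le q$ follow at once. By the definition of $\Pi$, the other conditions in (8) and (12) also hold:
$$8pB\le16\max\Big\{\frac{T_*\bar\ell^2}{\ln q},\bar\ell\Big\}\le n,$$
$$3072\,pBT^2\le6144\max\Big\{\frac{T_*^3\bar\ell^2}{\ln q},T_*^2\bar\ell\Big\}\le\chi,$$
$$128\,pT\sqrt n\le\Pi\sqrt n\le\gamma.$$
Finally, (11) gives $Q\ge nT_*/(96\bar\ell^2)\ge n\Pi/(C\ell^4)$ for large $C$. The dimension is $TWm(p+1)$. ∎

To cover the remaining parameter ranges, we use [5, Theorem 7]. It states that for $n\ge2$, in sufficiently high dimension, every randomized method needs $\Omega(n+\sqrt{nLR^2/\epsilon})$ component calls to reach expected error below $\epsilon$ on some average of $n$ convex $L$-smooth functions over a ball of radius $R$. Taking identical pieces within each scenario, we get
$$\mathcal C(n,q,\chi)=\Omega\big(n+\sqrt{n\chi}\big).\tag{13}$$

**Corollary 1.** *If $n,\chi\ge2$ and $q\ge(n\chi)^C$, then*
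$$\Omega(\mathcal R\,\ell^{-4})\le\mathcal C(n,q,\chi)\le\mathcal O(\mathcal R\,\ell^2).$$

*Proof.* The upper bound is Theorem 1. Put $\Pi':=\min\{(\chi\ln q)^{1/3},\sqrt\chi\}$. By (13), it suffices to prove a lower bound $\Omega(n\Pi'\ell^{-4})$. This already follows from (13) in three cases.

- If $n<C\ell$, then $n\Pi'\le\sqrt{C\ell}\,\sqrt{n\chi}$.
- If $\Pi'<C\ell^3$, then $n\Pi'\le C\ell^3n$.
- If $n\ln q\le\Pi'$, then $n^3\ln^2q\le\chi$, and so $n\Pi'\le\sqrt{n\chi}$.

Otherwise, Theorem 2 applies with $\gamma=\infty$ and $\Pi=\Pi'$. ∎

**Corollary 2.** *Let $L=G=D=1$ and fix $a\in[\frac13,2)$. Put $n=\lceil\epsilon^{-a}\rceil$ and $q=\lceil(n/\epsilon)^C\rceil$. As $\epsilon\to0$, the optimal number of calls is*
$$\widetilde\Theta\big(\min\{n\epsilon^{-1/3},\ \sqrt n\,\epsilon^{-1}\}\big).$$

*Proof.* Here $\chi=\gamma=1/\epsilon$. Since $n\ge\epsilon^{-1/3}$, Theorem 1 gives the upper bound $\widetilde{\mathcal O}(n\epsilon^{-1/3})$.

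Katyusha [4] minimizes an average of $n$ convex $L'$-smooth functions over $X$ with $\widetilde{\mathcal O}(n+\sqrt{nL'D^2/\epsilon})$ component gradients. Apply it to $\tilde\psi$, with $\mu=\epsilon/(2\ln q)$ and $L'=L+G^2/\mu$. This gives the upper bound $\widetilde{\mathcal O}(\sqrt n\,\epsilon^{-1})$.

For the lower bound, $\Pi\ge\min\{\epsilon^{-1/3},(\epsilon\sqrt n)^{-1}\}$. Both $\Pi$ and $n$ grow at least like positive powers of $1/\epsilon$, so Theorem 2 applies for small $\epsilon$. ∎

**Remark 2.** For a smooth finite sum, the number of passes over the data decreases as $n$ grows, and is logarithmic once $n\ge\chi$. Under the hypotheses of Corollary 1, it cannot fall below $\widetilde\Omega(\chi^{1/3})$. If also $\ln q\ge\sqrt\chi$, deterministic full linearization is optimal among all randomized methods, up to logarithmic factors. Exponentially many pieces need not mean a long description: each of our $H_j$ is a sum of maxima of polynomially many elementary functions.

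**Remark 3.** In the hard instances, all the $H_j$ are nonnegative and vanish at a common point. Theorem 2 therefore also holds when the optimal value is known and all scenarios share a minimizer.

## 5 Conclusions

We have determined, up to logarithmic factors, how many scenario evaluations are needed to minimize an average of maxima of many smooth convex functions. The inner maximum costs deterministic methods nothing, but it removes part or all of the gain from variance reduction. The ISAL method attains the gain that remains.

Two questions are left open. The upper bound holds for every $q\ge2$, whereas the lower bound needs polynomially many pieces. We do not know whether $\widetilde{\mathcal O}(n+\sqrt{n\chi})$ calls suffice for a fixed $q$, such as $q=2$. We also do not know whether the optimal number of calls can be attained with iterations as cheap as those of SSAG.

## Appendix A Proofs of the smoothing properties

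**Proof of Lemma 1.** Let $\bar h_i:=h_{ij}(v)+\langle\nabla h_{ij}(v),x-v\rangle$ and $e_i:=h_{ij}(x)-\bar h_i$. Convexity and smoothness give $0\le e_i\le\frac L2\|x-v\|^2$.

(i) The function $\phi$ is nondecreasing in each coordinate, and $\phi(u+s\mathbf 1)=\phi(u)+s$. The claim follows.

(ii) Let $\pi:=\nabla\phi(\bar h)$, which is a probability vector. Put $g:=\sum_i\pi_ih_{ij}$ and
$$E:=\sum_i\pi_ie_i=g(x)-g(v)-\langle\nabla g(v),x-v\rangle.$$
The function $g$ is convex and $L$-smooth on $\mathbb R^d$. Hence $\|\nabla g(x)-\nabla g(v)\|^2\le2LE$ by [3, Theorem 2.1.5]. Also, $\nabla g(v)=\nabla M_j(x;v)$. Convexity of $\phi$ at $\bar h$ now gives
$$\begin{aligned}M_j(w;x)&\ge M_j(x;v)+E+\langle\nabla g(x),w-x\rangle\\&\ge M_j(x;v)+\langle\nabla M_j(x;v),w-x\rangle+E-\sqrt{2LE}\,\|w-x\|\\&\ge M_j(x;v)+\langle\nabla M_j(x;v),w-x\rangle+\tfrac12E-L\|w-x\|^2.\end{aligned}$$
By hypothesis, $e_i\le\mu$. Since $\exp(s)\le1+2s$ on $[0,1]$,
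$$\tilde H_j(x)-M_j(x;v)=\mu\ln\sum_i\pi_i\exp(e_i/\mu)\le2E.$$
Combining the two estimates proves (ii). ∎

**Proof of Lemma 2.** Up to an additive constant, $\Gamma$ and $\Gamma_w$ are Moreau envelopes with parameter $\eta$ of convex $1$-Lipschitz functions. They are therefore convex, $1$-Lipschitz and $\eta^{-1}$-smooth [19, Sect. 6.7].

(i) Replace the maximum by $v_w$. The resulting minimum is $z_w-\eta/2$, so $\Gamma_w(z)\ge z_w-5\eta/2$.

(ii) Take $v=z$ in both definitions.

(iii) The minimizer $v$ in the definition of $\Gamma(z)$ is a nonnegative multiple of $z$. If $z_w\le\eta\|z\|$, then $v_w\le\eta\|v\|$, and so $\Gamma_w(z)\le\Gamma(z)$. The differentiable function $\Gamma_w-\Gamma$ is nonnegative everywhere. It therefore vanishes at $z$ together with its gradient. Finally, each coordinate with $z_w>\eta\|z\|$ contributes more than $\eta^2\|z\|^2$ to $\|z\|^2$, so there are at most $\eta^{-2}$ such coordinates. ∎
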